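\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Learning of Linear Polytree\\ Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the equivalence class (CPDAG) of a Gaussian linear polytree model on $p$ nodes. The known sample size conditions are optimal only in the worst case over a class of models. We attach to each model an explicit margin $\gamma$, and show that $O((d_*+1/\gamma)\log(p/\alpha))$ observations suffice for recovery with probability $1-\alpha$, where $d_*$ is the maximum in-degree. Nothing is assumed about correlations, noise variances or degrees. The procedure needs no model parameter, and at every sample size it reports a false edge or arrow with probability at most $\alpha$. Any procedure with this property needs $\gamma^{-1}\log(1/(4\alpha))$ observations on every single model. For $\alpha=p^{-3}$ the two bounds match up to constants whenever $d_*\gamma=O(1)$, and in particular whenever the standardized noise variances are bounded below. When every non-source node has $d$ parents with squared correlations $1/(2d)$, the best known condition $d^2\log p$ is replaced by the optimal $d\log p$. The general procedure uses exhaustive search. We also give a polynomial-time procedure that attains $d\log p$ when the out-degrees are at most $d$, and a low-degree lower bound suggesting that the search cannot be avoided in general.
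\end{abstract}

\section{Introduction}

Observational data determine a Gaussian directed acyclic graph (DAG) model only up to Markov equivalence, so the natural target of structure learning is the completed partially directed acyclic graph (CPDAG) \cite{spirtes,meek}. Polytrees, the DAGs whose skeleton is a tree, are the simplest class in which both the adjacencies and the directions have to be learned. Rebane and Pearl \cite{rebane} proposed to find the skeleton by the Chow--Liu algorithm \cite{chowliu} and then to test pairs of adjacent edges for v-structures.

Lou, Hu and Li \cite{lou} analyzed this method for Gaussian linear structural equation models. Let $\rho_{\min}$ and $\rho_{\max}$ be the smallest and largest absolute correlations on the edges, and suppose $\rho_{\max}<1-\delta$. They proved that the CPDAG is recovered with probability $1-p^{-3}$ once
\begin{equation}\label{eq:old}
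n\ge C(\delta)\,\rho_{\min}^{-4}\log p,
\end{equation}
and they constructed a family of stars on which this order is necessary. Wang, Gao, Tai, Aragam and Bhattacharyya \cite{wang} later showed that $c^{-2}\log p$ is the minimax sample size when certain partial correlations of order at most one exceed $c$. Gao, Wang and Aragam \cite{gwa} extended this to other families of distributions. To our knowledge these are the best available conditions for Gaussian polytrees. Related results cover non-Gaussian polytrees \cite{tramontano,chatterjee} and DAGs with equal noise variances \cite{dky}.

Both conditions are governed by the weakest pair or triple of variables. Since $\rho_{\min}^2<1/d_*$, condition \eqref{eq:old} always asks for at least $d_*^2\log p$ observations. The matching lower bounds show only that \emph{some} model with the given $\rho_{\min}$ or $c$ is hard. They do not say how many observations a given model requires.

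This paper addresses that question. We define a margin $\gamma$ by the Kullback--Leibler costs of three local modifications of the polytree. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:new}
n\ge C_0\,(d_*+1/\gamma)\log(p/\alpha)
\end{equation}
observations suffice for \emph{every} Gaussian polytree model, where $C_0$ is an absolute constant. The procedure is honest: for any model and any sample size, it reports a false edge or arrow with probability at most $\alpha$. Conversely, on every model an honest procedure needs $\gamma^{-1}\log(1/(4\alpha))$ observations (Theorem~\ref{thm:lower}). The theorem implies \eqref{eq:old}, and the same procedure attains the rate of \cite{wang}. The gain over both can be a factor of $d_*$, and it can be unbounded even when $d_*=3$ (Remark~\ref{rem:examples}).

The procedure tests a candidate polytree through correlations between weighted sums of variables, which pools the evidence from many weak v-structures. There are exponentially many such tests, and a plain union bound would lose the factor $d_*$ again. We therefore let the threshold of a test grow with its description length relative to the candidate. The main step is to show that every wrong candidate fails a test whose signal is at least proportional to its description length.

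Several ingredients come from earlier work. Choo et al.\ \cite{choo} test a neighbor against a whole parent set, in order to learn discrete polytree distributions with known skeleton and bounded in-degree. Mixed multiplicative and additive bounds for empirical mutual information appear in \cite{bgpv,wang}. Counting subsets by their distance from the truth is standard in subset selection \cite{wainwright,gaoaragam}, and scanning over subsets is standard in sparse PCA \cite{berthet}. Reporting what all non-rejected structures have in common follows \cite{peters,wkd}.

Section~\ref{sec:model} describes the model and the procedure. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:poly} treats polynomial-time recovery, and Section~\ref{sec:disc} lists the questions that remain.

\section{Linear Polytree Models and Honest Learning}\label{sec:model}

\subsection{Linear Polytree Models}

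Let $T$ be a polytree on $V=\{1,\dots,p\}$, $p\ge3$, with parent sets $\Pa(k)$ and maximum in-degree $d_*$. The model is
\begin{equation}\label{eq:sem}
X_k=\sum_{i\in\Pa(k)}\beta_{ik}X_i+\xi_k,\qquad k\in V,
\end{equation}
with nonzero coefficients and independent noises $\xi_k\sim\mathcal N(0,\omega_k)$, $\omega_k>0$. Our procedures are invariant under rescaling of the variables, so in the analysis all variances equal one.

We use the following standard facts \cite[Section 3.1]{lou}. On an edge, $\beta_{ik}$ equals the correlation $\rho_{ik}$. In general, $\rho_{ij}$ is the product of the edge correlations along the path from $i$ to $j$ if this path has no collider, and is zero otherwise. Put
\[
s_k=\sum_{i\in\Pa(k)}\rho_{ik}^2=1-\omega_k,\qquad b_{ik}=s_k-\rho_{ik}^2\quad(i\in\Pa(k)).
\]
Thus $b_{ik}$ is the variance explained by the other parents of $k$. The symbol $0$ stands for ``no node'': $\rho_{i0}=0$, and conditioning on $0$ means not conditioning.

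Deleting $k$ splits the skeleton into \emph{parent branches} and \emph{child branches}. The parent branches and $\xi_k$ are mutually independent. Given $X_k$, the child branches are independent of one another and of the parent branches. If each of $u,u'$ is $k$ or lies in a child branch of $k$, the product formula gives
\begin{equation}\label{eq:desc}
\rho_{ku}\,\rho_{ku'}\,\rho_{uu'}\ge\rho_{ku}^2\,\rho_{ku'}^2 .
\end{equation}

\subsection{Markov Equivalence and Honesty}

Let $C_T$ be the CPDAG of $T$. We call its directed edges \emph{arrows}, and the corresponding edges of $T$ \emph{compelled}. For polytrees the following hold (\cite{meek}; \cite[Section 2]{lou}).
\begin{enumerate}[({C}1)]
\item An edge $i\to k$ is compelled if and only if $k$ has at least two parents or $i$ is the head of an arrow.
\item If $v$ is the head of an arrow, all edges at $v$ are compelled. Otherwise $v$ has at most one parent in each equivalent DAG, and no parent in one of them.
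\end{enumerate}

\begin{definition}
An estimator $\widehat G$ taking values in partially directed graphs is \emph{$\alpha$-honest} if, under every model \eqref{eq:sem}, with probability at least $1-\alpha$ all its adjacencies are adjacencies of $T$ and all its directed edges are arrows of $C_T$.
\end{definition}

An honest estimator may omit an edge, or leave it undirected, when the evidence is insufficient.

\subsection{Polytree Learning}

Fix $\alpha\in(0,1/4)$ and an even sample size $n\ge6$, and write
\[
L=\log(p/\alpha),\qquad \eps=L/n .
\]
We split the sample into two halves. Sample moments are uncentered. The algorithms involve absolute constants $c_0,\lambda_1,\lambda_2$, which are fixed in the proofs. For disjoint $U,S\subseteq V\setminus\{k\}$ let
\[
J(k;U\mid S)=\log\frac{\Var(X_k\mid X_S)}{\Var(X_k\mid X_{S\cup U})},
\]
and let $\widehat J$ be the same expression with residual sums of squares $\mathrm{RSS}(k\mid\cdot)$ in place of variances.

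\subsubsection{Construction of Weights}

This step uses the first half of the sample, with covariances $\hat\sigma_{ij}$, correlations $\hat\rho_{ij}$ and correlation submatrices $\widehat R_S$. For $i\ne k$, a set $S\subseteq V\setminus\{k\}$ is \emph{admissible for $(k,i)$} if
\begin{enumerate}[(i)]
\item $i\in S$, and $|\hat\rho_{uk}|\le|\hat\rho_{ik}|$ for all $u\in S$;
\item $|S|\le c_0/\eps$ and $\|\widehat R_S-I\|\le1/20$ in operator norm;
\item $8\widehat J(k;W\mid S\setminus W)\ge\sum_{u\in W}\hat\rho_{uk}^2$ for all $W\subseteq S$.
\end{enumerate}
These conditions serve to keep the descendants of $k$ out of the regression.

\begin{algorithm}[ht]
\caption{A list of weight vectors}\label{alg:list}
\begin{algorithmic}[1]
\State Let $\mathcal L=\{(k,\emptyset):k\in V\}$.
\State For each $(k,i)$ that has an admissible set, add $(k,S)$ to $\mathcal L$, where $S$ is an admissible set minimizing $\Phi(S)=\log\mathrm{RSS}(k\mid S)+\lambda_1\eps|S|$.
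\State To each $(k,S)\in\mathcal L$ attach $w\in\mathbb R^p$ as follows: $w_k=-1$; $w_S$ is the vector of least squares coefficients of $X_k$ on $X_S$; and $w_u=\hat\sigma_{uk}/\hat\sigma_{uu}$ for all other $u$.
\end{algorithmic}
\end{algorithm}

\subsubsection{CPDAG Estimation}

A \emph{query} $(U,W\mid j)$ consists of a weight vector $w$ from the list, disjoint nonempty sets $U,W\subseteq V$, and $j\in\{0\}\cup (V\setminus(U\cup W))$. Put $Y_U=\sum_{u\in U}w_uX_u$. Let $r(U,W\mid j)$ be the partial correlation of $Y_U$ and $Y_W$ given $X_j$, with $w$ held fixed. Let $\hat r(U,W\mid j)$ be its sample version on the second half.

Let $T'$ be a candidate polytree with parent sets $\Pa'(v)$. Its \emph{reference sets} are the sets $S$ occurring in $\mathcal L$, together with all initial segments of each $\Pa'(v)$, sorted by increasing $|\hat\rho_{uv}|$. In particular, $\emptyset$ and $\Pa'(v)$ are reference sets. The \emph{size} of a query relative to $T'$ is
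\[
\kappa_{T'}(U,W)=|U|+\min\{|W\triangle S|: S\text{ is a reference set of }T'\}.
\]

\begin{algorithm}[ht]
\caption{Honest estimation of the CPDAG}\label{alg:main}
\begin{algorithmic}[1]
\State Accept a polytree $T'$ if $\hat r(U,W\mid j)^2\le\lambda_2\,\eps\,\kappa_{T'}(U,W)$ for every query in which $j$ d-separates $U$ from $W$ in $T'$.
\State Let $\widehat G$ consist of the adjacencies common to all accepted polytrees. If none is accepted, let $\widehat G$ be empty.
\State Direct an edge of $\widehat G$ as $i\to k$ if this is an arrow of $C_{T'}$ for every accepted $T'$.
\end{algorithmic}
\end{algorithm}

\section{Main Results for Honest Polytree Learning}\label{sec:main}

\subsection{Preliminaries}

\begin{definition}\label{def:margin}
The \emph{margin} $\gamma$ of the model is the smallest of the following numbers, taken over all DAGs equivalent to $T$ and all their edges $i\to k$. The quantities $s$, $\omega$ and $b$ are computed in the DAG under consideration.
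\begin{align}
&\frac{\rho_{ik}^2(1-\rho_{ij}^2)}{\omega_k}
&&\text{for $j=0$, and for each $j\ne i$ on the $i$-side of the edge;}\tag{M1}\label{M1}\\
&\frac{\rho_{ik}^2b_{ik}}{\omega_k}+\frac{\rho_{ik}^2s_i}{1-\rho_{ik}^2s_i}
&&\text{if the edge is compelled;}\tag{M2}\label{M2}\\
&\frac{b_{ik}+s_i\omega_k}{\omega_i(1-b_{ik})}
&&\text{if $b_{ik}+s_i>0$.}\tag{M3}\label{M3}
\end{align}
\end{definition}

The margin is always positive. The three expressions correspond to deleting an edge or moving its tail, reversing it, and reversing it while exchanging the other parents of its endpoints. This is made precise in the proof of Theorem~\ref{thm:lower}.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$ that does not depend on the constant $C_0$ in \eqref{eq:new}. Put $g=\min(\gamma,1/d_*)\le1$. Under \eqref{eq:new} we have $\eps\le g/C_0$. We choose $C_0$ last, so that \emph{any conclusion of the form $g\lesssim\eps$ contradicts \eqref{eq:new}}.

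\begin{lemma}\label{lem:conc}
Take $n/2$ observations of a nondegenerate centered Gaussian vector. There are absolute constants $c,C$ such that, if $t\ge|U|\ge1$ and $|S|+|U|+t\le cn$, then $J=J(k;U\mid S)$ satisfies
\[
\widehat J\le8J+Ct/n\qquad\text{and}\qquad J\le8\widehat J+Ct/n
\]
with probability at least $1-5e^{-t}$. For all $t\ge1$, the same holds for a squared partial correlation given at most one variable.
\end{lemma}

\begin{proof}
Projecting out the columns in $S$ leaves $n/2-|S|$ independent observations from the conditional law given $X_S$. Let $\Pi$ be the projection onto the remaining columns in $U$, and write $J=\log(1+f^2)$ with $f\ge0$. After scaling, the response is $fz+e$. Here $z$ is a standard Gaussian vector that lies in the range of $\Pi$, and $e$ is a standard Gaussian vector independent of the design. Hence $\widehat J=\log(1+\hat f^2)$, where
\[
\hat f=\|fz+\Pi e\|\big/\|(I-\Pi)e\|.
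\]
By Gaussian concentration, with the stated probability $\|\Pi e\|\le3\sqrt t$, and both $\|z\|$ and $\|(I-\Pi)e\|$ are within ten percent of $\sqrt{n/2}$. Thus $\hat f^2\le8f^2+Ct/n$ and $f^2\le8\hat f^2+Ct/n$. Now apply the increasing subadditive function $x\mapsto\log(1+x)$. For squared correlations apply $x\mapsto x/(1+x)$ instead. That claim is trivial when $t\ge cn/3$ and $C$ is large.
\end{proof}

\begin{lemma}\label{lem:query}
If $\lambda_2$ is large enough, then for every $n$ there is an event $\mathcal E_2$ of probability at least $1-\alpha/2$ on which the following hold. The true polytree $T$ is accepted. If $T'$ is accepted, then every query in which $j$ d-separates $U$ from $W$ in $T'$ satisfies
\begin{equation}\label{eq:key}
r(U,W\mid j)^2\lesssim\eps\,\big(\kappa_T(U,W)+\kappa_{T'}(U,W)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:pair}
\rho_{uv\mid j}^2\lesssim\eps\quad\text{whenever $j$ d-separates the nodes $u$ and $v$ in $T'$.}
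\end{equation}
\end{lemma}

\begin{proof}
Condition on the first half. There are at most $p^2$ weight vectors and at most $2p^2$ reference sets of $T$. So at most $p^2(p+1)\cdot2p^2(2p)^m\le p^{9m}$ queries have $\kappa_T=m$. Apply Lemma~\ref{lem:conc} to each of them with $t=10mL$. With probability at least $1-\alpha/2$, all queries satisfy
\[
\hat r^2\le8r^2+C\eps\kappa_T,\qquad r^2\le8\hat r^2+C\eps\kappa_T .
\]
The first inequality shows that $T$ is accepted if $\lambda_2\ge C$, and the second gives \eqref{eq:key}. A query with two singletons has size at most two, and all weights are nonzero almost surely. This gives \eqref{eq:pair}.
\end{proof}

We call $\kappa_T+\kappa_{T'}$ the \emph{total size} of a query. Under \eqref{eq:new}, to refute the acceptance of $T'$ it suffices to find a query, d-separated in $T'$, of total size $O(m)$ and with $r^2\gtrsim mg$.

\subsection{Recovery of Parent Sets under Small Noise}

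Let $\theta=10^{-3}$. A node $k$ is \emph{tight} if $\omega_k\le\theta$, and \emph{loose} otherwise. By \eqref{M1}, an edge into a loose node has squared correlation at least $\theta g$. An edge into a tight node may be far too weak to be seen in marginal correlations.

Assume \eqref{eq:new}, and let $c_0$ be small enough. With probability at least $1-\alpha/2$, the first half of the sample satisfies the following. We call this event $\mathcal E_1$.
\begin{enumerate}[({E}1)]
\item $\|\widehat R_S-R_S\|\le\|R_S\|/40$ whenever $|S|\le c_0/\eps$, where $R_S$ is the population correlation matrix.
\item $|\hat\rho_{uv}-\rho_{uv}|+|\hat\sigma_{uv}/\hat\sigma_{uu}-\rho_{uv}|\lesssim\sqrt\eps$ for all $u,v$.
\item For all $k$, each least squares coefficient of $X_k$ on $X_{\Pa(k)}$ has error $\lesssim\sqrt{\omega_k\eps}$.
\item Let $k\notin S$, $|S|\le c_0/\eps$ and $m=|S\triangle\Pa(k)|$. Let $S^\downarrow$ be the part of $S$ in the child branches of $k$. Then the inequalities of Lemma~\ref{lem:conc} hold, with additive term $O(m\eps)$, for
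\[
J(k;\Pa(k)\setminus S\mid S),\qquad J(k;S\setminus\Pa(k)\mid\Pa(k)),\qquad J(k;S^\downarrow\mid S\setminus S^\downarrow).
\]
\end{enumerate}
Indeed, for $|S|+t\le n$ a Gaussian sample covariance matrix has relative operator norm error $O(\sqrt{(|S|+t)/n})$ with probability $1-2e^{-t}$ \cite{vershynin}. A union bound gives (E1) and (E2). It also shows that the sample covariance of each $X_{\Pa(k)}$ has smallest eigenvalue at least $1/2$. Given the design, each error in (E3) is then Gaussian with variance $O(\omega_k/n)$. Finally, (E4) follows from Lemma~\ref{lem:conc} with $t=10mL$, because at most $p^m$ sets lie at distance $m$ from $\Pa(k)$.

\begin{lemma}\label{lem:list}
Let $\lambda_1$ be large enough and assume \eqref{eq:new}. On $\mathcal E_1$, we have $(k,\Pa(k))\in\mathcal L$ for every tight node $k$.
\end{lemma}

\begin{proof}
Write $N=\Pa(k)$ and $\omega=\omega_k$, and let $i\in N$ maximize $|\hat\rho_{ik}|$. We show that $N$ is the unique minimizer for the pair $(k,i)$.

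\emph{The set $N$ is admissible.} Condition (i) is clear, and (ii) follows from (E1) and $R_N=I$. For $W\subseteq N$ let $s=\sum_{u\in W}\rho_{uk}^2$. We have $s\ge|W|g\omega$ by \eqref{M1}, and $|W|g\le1$. By concavity,
\[
J(k;W\mid N\setminus W)=\log(1+s/\omega)\ge\tfrac12s\log(1+1/\theta)+\tfrac12\log(1+|W|g)\ge3s+|W|g/3 .
\]
Since $\sum_{u\in W}\hat\rho_{uk}^2\le2s+O(|W|\eps)$, condition (iii) follows from (E4).

\emph{Descendants carry little information.} Let $S\ne N$ be admissible. By (ii) and (E1), $\|R_S-I\|\le1/10$. Put $z=(\rho_{ku})_{u\in S^\downarrow}$ and $\tau=\|z\|^2$. The vector $\rho_{ik}z$ is part of a row of $R_S-I$, so $\rho_{ik}^2\tau\le1/100$. By \eqref{eq:desc},
\[
\tau^2-\tau\max_uz_u^2\le z^\top(R_{S^\downarrow}-I)z\le\tau/10 .
\]
By (i) and (E2), $\max_uz_u^2\le\rho_{ik}^2+1/10$. Therefore $\tau(\tau-1/5)\le1/100$, and so $\tau\le1/4$. The squared multiple correlation $q$ of $X_k$ on $X_{S^\downarrow}$ is at most $\tau/0.9$. Hence $t:=q/(1-q)\le2\tau\le1$.

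\emph{Comparison of the scores.} Let $U=N\setminus S$, $W=S\setminus N$ and $m=|U|+|W|\ge1$. Let $H_a$ be the branch of the parent $a$, and put
\[
x=\sum_{a\in U}\rho_{ak}^2\Var(X_a\mid X_{S\cap H_a}),\qquad U_0=\{a\in U:|S\cap H_a|\le1\}.
\]
By \eqref{M1}, $x\ge|U_0|g\omega$. Also $|W|\ge2(|U|-|U_0|)$, which gives $|W|-|U|\ge(m-4|U_0|)/3$.

We have $\Var(X_k\mid X_{S\setminus S^\downarrow})=\omega+x$. Given $X_k$, the vector $X_{S^\downarrow}$ is independent of the parent branches, so observing it adds $t$ to the conditional precision of $X_k$. Consequently
\begin{align*}
J_1&:=J(k;U\mid S)=\log\Big(1+\frac{x/\omega}{1+t(\omega+x)}\Big)\ge\log\Big(1+\frac{x}{2\omega}\Big)\ge\frac{|U_0|g}{3},\\
J_2&:=J(k;W\mid N)=\log(1+\omega t),\\
J_3&:=J(k;S^\downarrow\mid S\setminus S^\downarrow)=\log(1+(\omega+x)t).
\end{align*}
We claim that $8J_2\le J_1/16+O(m\eps)$. If $x\ge\omega$, this holds because $J_1\ge\log(3/2)$ and $J_2\le\theta$. If $x<\omega$, then $J_3\le4\theta\tau$. Condition (iii) for $S^\downarrow$, together with (E2) and (E4), gives $\tau/2\le256\theta\tau+O(m\eps)$. Thus $J_2\lesssim\tau\lesssim m\eps$, and the claim follows. By (E4),
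\[
\Phi(S)-\Phi(N)=\widehat J_1-\widehat J_2+\lambda_1\eps(|W|-|U|)
\ge|U_0|\Big(\frac g{48}-\frac{4\lambda_1\eps}3\Big)+m\eps\Big(\frac{\lambda_1}3-C\Big),
\]
where $C$ does not depend on $\lambda_1$. The right-hand side is positive if $\lambda_1>3C$ and $C_0$ is large.
\end{proof}

\subsection{Skeletons of Accepted Polytrees}

In this subsection we assume \eqref{eq:new}, work on $\mathcal E_1\cap\mathcal E_2$, and fix an accepted polytree $T'$. Parents, descendants and branches refer to $T$ unless $T'$ is named.

\begin{lemma}\label{lem:tight}
For each tight node $k$, one of the following holds.
\begin{enumerate}[(a)]
\item $\Pa(k)\subseteq\Pa'(k)$.
\item There is $h\in\Pa(k)$ with $b_{hk}\lesssim\eps$ and $\{k\}\cup(\Pa(k)\setminus\{h\})\subseteq\Pa'(h)$.
\end{enumerate}
In case (b) we have $\rho_{hk}^2\ge1-2\theta$, and we call $k$ \emph{inverted}, with \emph{pivot} $h$.
\end{lemma}

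\begin{proof}
Let $F=\{k\}\cup\Pa(k)$ and $\omega=\omega_k$. By Lemma~\ref{lem:list}, $\Pa(k)$ is a reference set of both $T$ and $T'$, and we may use the weights of $(k,\Pa(k))$. For $U\subseteq\Pa(k)$ put $s_U=\sum_{a\in U}\rho_{ak}^2\ge|U|g\omega$ and $\tilde s_U=\sum_{a\in U}w_a\rho_{ak}$. By (E3) and $|U|g\le1$,
\begin{equation}\label{eq:weights}
\frac{w_a}{\rho_{ak}}\in[\tfrac12,2]\quad(a\in\Pa(k)),\qquad
\sum_{a\in U}(w_a-\rho_{ak})^2\le\min(s_U,\omega)\le2s_U(1-s_U).
\end{equation}

We first show that no node $j$ d-separates in $T'$ two nonempty sets $U,W$ that partition $F\setminus\{j\}$. Suppose that one does. Name the sets so that $k\notin U$. Put $W'=W\setminus\{k\}$ and $Y=X_k-\sum_{a\in W'}w_aX_a$. Up to sign, $r(U,W\mid j)$ is the partial correlation of $Y_U$ and $Y$ given $X_j$.

\emph{Suppose $j$ lies in a parent branch.} Given $X_j$, the parents and $\xi_k$ remain independent. Let $x=\sum_{a\in U}\rho_{ak}^2(1-\rho_{aj}^2)$, so that $x\ge|U|g\omega$ by \eqref{M1}. By \eqref{eq:weights}, the conditional covariance of $Y_U$ and $Y$ is at least $x/2$, and their conditional variances are at most $4x$ and $2\omega+x$. Hence $r^2\gtrsim x/(\omega+x)\gtrsim|U|g$. The total size is $O(|U|)$, which contradicts \eqref{eq:key}.

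\emph{Suppose $j=k$ or $j$ lies in a child branch.} Then $s_U+s_{W'}=1-\omega$. Put $t=\rho_{kj}^2$ and $y=1-t+ts_{W'}$, so that $y\ge\max(1-t,s_{W'})$. For linear functions $Z,Z'$ of $X_F$,
\begin{equation}\label{eq:condcov}
\Cov(Z,Z'\mid X_j)=\Cov(Z,Z')-t\Cov(Z,X_k)\Cov(Z',X_k).
\end{equation}
This gives $\Cov(Y_U,Y\mid X_j)=\tilde s_U(1-t+t\tilde s_{W'})\ge s_Uy/4$. With the exact weights $\rho_{ak}$, the two conditional variances would be
\[
s_U(1-ts_U)=s_U(y+t\omega)\qquad\text{and}\qquad(1-s_{W'})y=(\omega+s_U)y .
\]
By \eqref{eq:weights}, the errors in the weights increase these by at most a constant factor. Therefore
\begin{equation}\label{eq:twofactors}
r(U,W\mid j)^2\gtrsim\frac{s_U}{\omega+s_U}\cdot\frac{y}{\omega+y}.
\end{equation}
If $j\ne k$, let $u$ be the child of $k$ in the branch of $j$. Applying \eqref{M3} to $k\to u$ gives $1-\rho_{ku}^2\ge b_{ku}+s_k\omega_u\ge g\omega\rho_{ku}^2$, and so $1-t\ge g\omega/2$. In all cases, then, $y\ge|W|g\omega/2$. The two factors in \eqref{eq:twofactors} are thus $\gtrsim|U|g$ and $\gtrsim|W|g$. One of them is at least $1/2$, because $s_U+y\ge1-\theta$. Hence $r^2\gtrsim g\min(|U|,|W|)$. With the smaller set listed first, the query has total size $O(\min(|U|,|W|))$. This again contradicts \eqref{eq:key}.

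Now consider the smallest subtree of $T'$ that contains $F$. If an internal node $j$ of this subtree had an outgoing edge in it, $j$ would d-separate the nodes of $F$ beyond that edge from the rest of $F\setminus\{j\}$. So all edges of the subtree at an internal node point into that node. The subtree is therefore a single edge or an inward star, and some node $h$ satisfies $F\setminus\{h\}\subseteq\Pa'(h)$.

If $h=k$, we are in case (a). Otherwise let $W=\Pa(k)\setminus\{h\}$. If $W\ne\emptyset$, the query $(\{k\},W\mid0)$ is d-separated in $T'$, has total size at most four, and has $r^2\gtrsim s_W$. So $s_W\lesssim\eps$. As $s_k\ge1-\theta$, the node $h$ is a parent of $k$, and (b) holds.
\end{proof}

For a loose node $k$, call $j$ a \emph{copy} of $k$ if $j=k$, or if $j$ is a descendant of $k$ with $1-\rho_{kj}^2\le\theta$. On the path from $k$ to a copy, every node after $k$ is a tight copy of $k$, and its predecessor is its only parent with squared correlation above $1/2$. Two consequences follow. A node is a copy of at most one loose node. By Lemma~\ref{lem:tight}, the path from $k$ to a copy also lies in the skeleton of $T'$.

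\begin{lemma}\label{lem:loose}
Let $a\to k$ be an edge of $T$ with $k$ loose. The path from $a$ to $k$ in $T'$ has no collider. Its second node $\ell$ is a copy of $k$, and
\begin{equation}\label{eq:slide}
\rho_{ak}^2(1-\rho_{k\ell}^2)\lesssim\eps .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho_{ak}^2\ge\theta g$, a collider would contradict \eqref{eq:pair}. The rest is trivial if $\ell=k$. Otherwise $\ell$ d-separates $a$ from $k$ in $T'$, so $\rho_{ak\mid\ell}^2\lesssim\eps$. If $\ell$ lay in a parent branch of $k$, the product formula and \eqref{M1} would give $\rho_{ak\mid\ell}^2\ge\rho_{ak}^2(1-\rho_{a\ell}^2)\ge\theta g$. So $\ell$ lies in a child branch, where $\rho_{ak\mid\ell}^2\ge\rho_{ak}^2(1-\rho_{k\ell}^2)$. This proves \eqref{eq:slide}. It also gives $1-\rho_{k\ell}^2\lesssim\eps/g$, so $\ell$ is a copy of $k$.
\end{proof}

We can now match the edges of $T$ with those of $T'$. For an edge $e=(a\to k)$ of $T$, define its \emph{landing node}
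\[
\ell(e)=\begin{cases}
\text{the node $\ell$ of Lemma~\ref{lem:loose}}&\text{if $k$ is loose},\\
h&\text{if $k$ is inverted with pivot $h\ne a$},\\
k&\text{otherwise}.
\end{cases}
\]
In each case $a$ and $\ell(e)$ are adjacent in $T'$. The path between them in $T$ is either a directed path with first edge $e$, or a collider $a\to k\leftarrow h$ whose weaker edge is $e$. So the map $e\mapsto\{a,\ell(e)\}$ is injective. Both trees have $p-1$ edges, and hence it is a \emph{bijection onto the edges of $T'$}.

We say that $e$ is \emph{reversed} if $T'$ contains $\ell(e)\to a$. An edge $a\to k$ into a tight node is reversed exactly when $k$ is inverted with pivot $a$.

\subsection{CPDAG Recovery}

Following \cite{wang}, a model is \emph{$c$-strongly tree-faithful} if $|\rho_{ik\mid j}|\ge c$ for every edge $\{i,k\}$ and every $j\in\{0\}\cup(V\setminus\{i,k\})$, and $|\rho_{ij\mid k}|\ge c$ for every v-structure $i\to k\leftarrow j$.

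\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\lambda_1,\lambda_2,C_0$ such that the output $\widehat G$ of Algorithms~\ref{alg:list} and~\ref{alg:main} has the following properties under every Gaussian linear polytree model.
\begin{enumerate}[(a)]
\item $\widehat G$ is $\alpha$-honest for every $n$.
\item If $n\ge C_0(d_*+1/\gamma)\log(p/\alpha)$, then $\widehat G=C_T$ with probability at least $1-\alpha$.
\item If the model is $c$-strongly tree-faithful and $n\ge C_0c^{-2}\log(p/\alpha)$, then with probability at least $1-\alpha$, repeated use of Meek's rule (replace $i\to j-k$ by $i\to j\to k$) turns $\widehat G$ into $C_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) holds because $T$ is accepted on $\mathcal E_2$. For (c), note that two non-adjacent nodes of a polytree are d-separated by $0$ or by a single node, and that the ends of a non-collider triple are d-separated by its middle node. By \eqref{eq:pair}, every accepted $T'$ then has the skeleton and all the v-structures of $T$. So does $\widehat G$, which has no false arrow, and (C1) completes the proof of (c).

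For (b), work on $\mathcal E_1\cap\mathcal E_2$ and let $T'$ be accepted. Let $\mathcal R$ be the set of edges of $T$ that are both compelled and reversed.

\medskip\noindent\textbf{Step 1: it suffices to prove that $\mathcal R=\emptyset$.}
Suppose $\mathcal R=\emptyset$. We claim that $\ell(e)=k$ for every edge $e=(a\to k)$. If this fails for a tight $k$, then $k$ is inverted and has at least two parents, so the edge from its pivot lies in $\mathcal R$.

Next let $k$ be loose, with $\ell=\ell(e)\ne k$. If $e$ is compelled, it is not reversed, and Lemma~\ref{lem:loose} shows that $T'$ contains the directed path $a\to\ell\to\cdots\to k$. Its last edge reverses an edge of $T$ out of $k$, which is compelled by (C1). This is impossible. If $e$ is not compelled, then by (C2) some equivalent DAG has $k$ as the only parent of $a$. The noise variance of $a$ in that DAG is $1-\rho_{ak}^2=\omega_k>\theta$. There \eqref{M1} gives $\rho_{ak}^2(1-\rho_{k\ell}^2)\ge\theta g$, contrary to \eqref{eq:slide}.

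So $T'$ has the skeleton of $T$ and contains every compelled edge of $T$. By (C1), these edges are also compelled in $T'$. Since $T$ itself is accepted, $\widehat G=C_T$.

\medskip\noindent\textbf{Step 2: choice of a node.}
Suppose from now on that $\mathcal R\ne\emptyset$. \emph{Charge} an edge $i\to k$ in $\mathcal R$ to $i$ if $i$ is the head of an arrow and $\rho_{ik}^2s_i\ge g/8$. Otherwise charge it to $k$. We claim that
\begin{equation}\label{eq:head}
\text{if $i\to k$ is charged to $k$, then $k$ is loose and }\rho_{ik}^2b_{ik}\ge\theta g/2 .
\end{equation}
Suppose first that $k$ is tight. Then $i$ is its pivot and $b_{ik}\lesssim\eps$. If $i$ were not the head of an arrow, (C1) would give $b_{ik}>0$. Then \eqref{M3}, in an equivalent DAG where $i$ has no parent, would give $b_{ik}/(1-b_{ik})\ge g$, which is impossible. So $i$ is the head of an arrow. By \eqref{M1}, $s_i\ge g(1-s_i)$, and hence $\rho_{ik}^2s_i\ge g/4$. The edge is therefore charged to $i$.

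If the edge is charged to $k$, the second term of \eqref{M2} is at most $g/7$, either in $T$ or in an equivalent DAG where $i$ has no parent. The parents of $k$ are the same in both DAGs. So the first term is at least $g/2$, and \eqref{eq:head} follows.

Point each edge of $\mathcal R$ towards the node to which it is charged. As $\mathcal R$ is a forest, following these pointers leads to a node $v$ that meets $\mathcal R$ and is charged with \emph{every} edge of $\mathcal R$ at $v$. This node is the head of an arrow, so by (C2) all reversed edges at $v$ belong to $\mathcal R$. Put
\[
B=\{a\in\Pa(v):a\to v\text{ is reversed}\},\qquad A=\Pa(v)\setminus B,
\]
\[
K=\{\ell(e):e\text{ is a reversed edge out of }v\}\subseteq\Pa'(v).
\]
Then $B\cup K\ne\emptyset$, and the nodes of $K$ lie in distinct child branches of $v$. Write $\rho_u=\rho_{uv}$ and $s_U=\sum_{u\in U}\rho_u^2$. Each node of $K$ is a child of $v$ or a copy of one, so the choice of $v$ gives
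\begin{equation}\label{eq:heavy}
\rho_u^2(s_v-\rho_u^2)\gtrsim g\quad(u\in B),\qquad\qquad\rho_u^2s_v\gtrsim g\quad(u\in K).
\end{equation}

If $v$ is tight, then $B=\emptyset$ by \eqref{eq:head}, and so $\Pa(v)\subseteq\Pa'(v)$. Take $u\in K$ and the weights of $(v,\Pa(v))$. The query $(\{u\},\Pa(v)\mid0)$ is d-separated in $T'$, has total size two, and has $r^2\gtrsim\rho_u^2s_v\gtrsim g$. This is a contradiction. Hence $v$ is loose.

\medskip\noindent\textbf{Step 3: the available signals.}
We now use the weights of $(v,\emptyset)$. Every $u\in\Pa(v)\cup K$ has $\rho_u^2\gtrsim g$, so $w_u/\rho_u\in[1/2,2]$ by (E2). Let $j$ be a copy of $v$, and let $U,W$ be disjoint and nonempty. Then
\begin{align}
r(U,W\mid j)^2&\gtrsim s_Us_W&&\text{if }U,W\subseteq\Pa(v),\label{eq:F1}\\
r(U,W\mid0)^2&\gtrsim\frac{s_Us_W}{(1+s_U)(1+s_W)}&&\text{if }U\subseteq K,\text{ and }W\subseteq K\text{ or }W\subseteq\Pa(v),\label{eq:F2}\\
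r(\{v\},\Pa(v)\mid j)^2&\gtrsim s_v(1-\rho_j^2)&&\text{if }j\ne v.\label{eq:F3}
\end{align}
To see this, put $\tilde s_U=\sum_{u\in U}w_u\rho_u\ge s_U/2$. By \eqref{eq:condcov} and the product formula, the three covariances have absolute values $\rho_j^2\tilde s_U\tilde s_W$, $\tilde s_U\tilde s_W$ and $(1-\rho_j^2)\tilde s_{\Pa(v)}$. Moreover $\Var(Y_U)\le4s_U$ for $U\subseteq\Pa(v)$, $\Var(Y_U)\le4s_U(1+s_U)$ for $U\subseteq K$, and $\Var(X_v\mid X_j)=1-\rho_j^2$.

We also have $s_K\le4$. Otherwise $K$ contains disjoint sets $U,W$ with $s_U,s_W\in[1,2]$. Each has $O(1/g)$ elements, and both consist of parents of $v$ in $T'$. Then \eqref{eq:F2} and \eqref{eq:key} give $1\lesssim\eps/g$.

\medskip\noindent\textbf{Step 4: the shape of $T'$ near $v$.}
Let $\mathcal H$ be the union of the paths in $T'$ from the nodes of $\Pa(v)$ to $v$. By Lemma~\ref{lem:loose}, the nodes of $\Pa(v)$ are leaves of $\mathcal H$, and all its other nodes are copies of $v$.

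Consider a collider $x\to z\leftarrow y$ in $\mathcal H$. Then $x,y\notin B$, and $\rho_{xy}^2\lesssim\eps$ by \eqref{eq:pair}. Two copies of $v$ have $|\rho_{xy}|\ge1-\theta$ by \eqref{eq:desc}, while a copy and a parent have $\rho_{xy}^2\gtrsim g$. So $x,y\in A$. It follows that
\begin{equation}\label{eq:nocollider}
\text{a path in $\mathcal H$ with at most one end in $A$ has no collider.}
\end{equation}

For the rest of this step let $A\ne\emptyset$. The paths from $A$ to $v$ are directed, so any two of them first meet in a collider. Hence all edges from $A$ to $v$ have the same landing node, which we denote by $v'$. We claim that
\begin{equation}\label{eq:parents}
\Pa'(v')=A\cup K',\qquad K'=\{\ell(e):e=(v'\to u)\text{ is reversed and $u$ is loose}\}.
\end{equation}
First, $v'$ is not the pivot of any node $u$. Otherwise $u$ and any $a\in A$ would both be parents of $v'$ in $T'$, although $\rho_{au}^2\gtrsim g$. By the bijection of edges, every parent of $v'$ in $T'$ outside $K'$ is thus the tail of a non-reversed edge $a\to k$ that lands at $v'$. If $k$ is loose, then $v'$ is a copy of $k$, so $k=v$ and $a\in A$. If $k$ is tight, then $k=v'\ne v$ and $k$ is not inverted. This is impossible, because $T'$ has an edge from $v'$ to its true parent on the path to $v$. This proves \eqref{eq:parents}.

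If $v'=v$, we conclude that $\Pa'(v)=A\cup K$. If $v'\ne v$, put $\eta=1-\rho_{v'}^2\le1$. By \eqref{eq:slide}, $\rho_{av'}^2\lesssim\eps/\eta$ for $a\in A$. By \eqref{M1}, applied with $j=v$ to the edges from $v'$ to its loose children, $\rho_{uv'}^2\gtrsim g/\eta$ for $u\in K'$. By (E2), $A$ precedes $K'$ in the sorted list $\Pa'(v')$. Thus
\begin{equation}\label{eq:reference}
\text{if $v'\ne v$, then $A$ is a reference set of $T'$.}
\end{equation}

\medskip\noindent\textbf{Step 5: a violated query.}
The set $A$ is at distance $|B|$ from the reference set $\Pa(v)$ of $T$. In each case below we exhibit a query that contradicts \eqref{eq:key}. The queries that condition on a node are d-separated in $T'$ by \eqref{eq:nocollider}.

\smallskip\emph{Case 1: $s_A\ge s_v/4$.}
Suppose $v'=v$ and $|K|>|B|$. The sets $K$ and $A$ consist of parents of $v$ in $T'$. The query $(K,A\mid0)$ has total size $O(|K|)$, and $r^2\gtrsim s_Ks_v\gtrsim|K|g$ by \eqref{eq:F2} and \eqref{eq:heavy}.

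Suppose $B\ne\emptyset$, and either $v'\ne v$ or $|K|\le|B|$. By Step 4, the query $(B,A\mid v')$ has total size $O(|B|)$. It has $r^2\gtrsim s_Bs_v\gtrsim|B|g$ by \eqref{eq:F1} and \eqref{eq:heavy}.

The remaining possibility is that $B=\emptyset$ and $v'\ne v$. Let $u$ be the child of $v$ on the path to $v'$. It is inverted with pivot $v$, so $b_{vu}\lesssim\eps$. By \eqref{M3}, $b_{vu}+s_v\omega_u\ge g\theta/2$, and hence $s_v\omega_u\gtrsim g$. Also $1-\rho_{v'}^2\ge1-\rho_u^2\ge\omega_u$. By \eqref{eq:F3} and \eqref{eq:reference}, the query $(\{v\},A\mid v')$ has $r^2\gtrsim g$ and total size two.

\smallskip\emph{Case 2: some $u\in B$ has $\rho_u^2\ge s_v/4$.}
The landing node of $u\to v$ d-separates $u$ in $T'$ from each other $a\in\Pa(v)$. By \eqref{eq:F1} and \eqref{eq:pair}, $\rho_a^2\lesssim\eps/s_v$ for all these $a$. On the other hand, by \eqref{eq:heavy}, all nodes of $B\cup K$ have squared correlation $\gtrsim g/s_v$ with $v$. Hence $B=\{u\}$, and \eqref{eq:heavy} gives $\rho_u^2s_A\gtrsim g$. In particular $A\ne\emptyset$.

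If $v'=v$, the same comparison and (E2) show that $A$ precedes $K$ in $\Pa'(v)$. Together with \eqref{eq:reference}, this shows that $A$ is always a reference set of $T'$. The query $(\{u\},A\mid v')$ has total size at most three, and $r^2\gtrsim\rho_u^2s_A\gtrsim g$.

\smallskip\emph{Case 3: $s_B>3s_v/4$, and $\rho_u^2<s_v/4$ for all $u\in B$.}
Give each $u\in B$ the mass $\rho_u^2<s_B/3$. Let $j$ be a centroid of the tree $\mathcal H$, so that each component of $\mathcal H-j$ has mass at most $s_B/2$. The node $j$ cannot be a leaf, and so it is a copy of $v$. Collect components until their mass first reaches $s_B/4$. This splits $B$ into sets $U,W$ with $s_U,s_W\ge s_B/4$. The query $(U,W\mid j)$ has total size at most $2|B|$, and $r^2\gtrsim s_B^2\gtrsim s_Bs_v\gtrsim|B|g$.

\smallskip
The three cases are exhaustive. Hence $\mathcal R=\emptyset$, and (b) follows from Step 1.
\end{proof}

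The margin has a simple form under the usual regularity conditions. Let $s_k^\circ$ be the sum of $\rho_{ik}^2$ over the \emph{arrows} $i\to k$ into $k$, and put
\[
\gamma^\circ=\min\Big\{\rho_{\min}^2,\ \min_{i\to k\in C_T}\rho_{ik}^2\,(s_i^\circ+s_k^\circ-\rho_{ik}^2)\Big\}.
\]

\begin{corollary}\label{cor:explicit}
\begin{enumerate}[(a)]
\item If $\rho_{\max}<1-\delta$, then $n\ge2C_0(\delta^{-1}\rho_{\min}^{-2}+\rho_{\min}^{-4})L$ implies \eqref{eq:new}.
\item If $\omega_k\ge\delta$ for all $k$, then $\delta\gamma^\circ\le\gamma\le\gamma^\circ/\delta$, and $n\ge2C_0L/(\delta\gamma^\circ)$ implies \eqref{eq:new}.
\end{enumerate}
\end{corollary}

\begin{proof}
Under either assumption $1-\rho_{\max}^2\ge\delta$, so \eqref{M1} is at least $\delta\rho_{\min}^2$. The same holds for \eqref{M3}, since either $b_{ik}\ge\rho_{\min}^2$, or $s_i\ge\rho_{\min}^2$ and $\omega_k=1-\rho_{ik}^2$. By (C1), \eqref{M2} is at least $\rho_{ik}^2(s_i^\circ+s_k^\circ-\rho_{ik}^2)\ge\rho_{\min}^4$. The upper bound on $\gamma$ in (b) follows from \eqref{M1} with $j=0$, and from \eqref{M2} in an equivalent DAG with $s_i=s_i^\circ$, which exists by (C2). Finally, $d_*\le\rho_{\min}^{-2}\le1/\gamma^\circ$.
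\end{proof}

\begin{remark}\label{rem:examples}
Part (a) recovers \eqref{eq:old}. The following two families, with $\alpha=p^{-3}$, show the size of the gain.
\begin{enumerate}[(i)]
\item Let every non-source node have $d\ge2$ parents, with $\rho_{ik}^2=1/(2d)$. Then $\gamma\asymp\gamma^\circ\asymp1/d$, and $O(d\log p)$ observations suffice. Here $\rho_{\min}^{-4}=4d^2$ and $c\le1/(2d-1)$, so the conditions of \cite{lou,wang,gwa} ask for order $d^2\log p$.
\item Let $0<\zeta\le1/4$. Let every non-source node have noise variance $\zeta$ and three parents, with squared correlations $\frac12-\zeta$, $\frac12-\zeta$ and $\zeta$. Then $\gamma\ge1/2$, so $O(\log p)$ observations suffice uniformly in $\zeta$. The earlier conditions ask for at least order $\zeta^{-1}\log p$.
\end{enumerate}
\end{remark}

\subsection{Information-theoretic Lower Bounds}

The first bound holds for each individual model. It uses the change-of-measure argument familiar from fixed-confidence identification \cite{kaufmann}.

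\begin{theorem}\label{thm:lower}
Let $P$ be any Gaussian linear polytree model, with polytree $T$ and margin $\gamma$. There is such a model $Q$, whose CPDAG lacks an adjacency or an arrow of $C_T$, with $\KL(P\|Q)\le\gamma/2$. Consequently, every $\alpha$-honest estimator with $P(\widehat G=C_T)\ge1/2$ requires
\[
n\ge\frac1\gamma\log\frac1{4\alpha}.
\]
\end{theorem}

\begin{proof}
We may assume that the minimum in Definition~\ref{def:margin} is attained in $T$, at the edge $i\to k$. Write $\rho=\rho_{ik}$ and $b=b_{ik}$. For a DAG $T'$, let $Q$ be the product of the conditional laws under $P$ of each $X_v$ given $X_{\Pa'(v)}$. Then
\[
e^{2\KL(P\|Q)}=\prod_{v}\frac{\Var(X_v\mid X_{\Pa'(v)})}{\omega_v}.
\]
For \eqref{M1}, replace $i\to k$ by $j\to k$, or delete it if $j=0$. The product equals $1+\rho^2(1-\rho_{ij}^2)/\omega_k$. For \eqref{M2}, reverse the edge. The product equals
\[
\frac{\omega_k+\rho^2}{\omega_k}\cdot\frac{1-\rho^2}{1-\rho^2s_i}
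=\Big(1+\frac{\rho^2b}{\omega_k}\Big)\Big(1+\frac{\rho^2s_i}{1-\rho^2s_i}\Big).
\]
For \eqref{M3}, set $\Pa'(k)=\Pa(i)$ and $\Pa'(i)=\{k\}\cup(\Pa(k)\setminus\{i\})$. This is a polytree, and its skeleton differs from that of $T$ because $b+s_i>0$. The product equals
\[
\frac{1-\rho^2s_i}{\omega_k}\cdot\frac{\omega_k}{\omega_i(\rho^2+\omega_k)}=1+\frac{b+s_i\omega_k}{\omega_i(1-b)} .
\]
In each case $2\KL(P\|Q)<\gamma$, and $T'$ lacks an adjacency or an arrow of $C_T$. After a deletion, reconnect the two components by a different pair of nodes, with coefficient zero. This is possible since $p\ge3$. A small perturbation of the zero coefficients then gives a model of the form \eqref{eq:sem} and preserves the strict inequality.

Honesty forces $Q(\widehat G=C_T)\le\alpha$. The data processing inequality, applied to this event, gives $n\KL(P\|Q)\ge\frac12\log(1/\alpha)-\log2$.
\end{proof}

\begin{remark}
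Take $\alpha=p^{-3}$, the level used in \cite{lou}. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the sample size for honest recovery is of exact order $\gamma^{-1}\log p$ on every model with $d_*\gamma=O(1)$. By \eqref{M1}, $d_*\gamma\le1/\omega_k$ for any node $k$ of in-degree $d_*$. So it is enough that one such node has noise variance bounded below.
\end{remark}

The next result shows that the term $d_*$ cannot be dropped from \eqref{eq:new}. Honesty is not assumed here.

\begin{proposition}\label{prop:degree}
Let $d\ge2$, $m\ge8$ and $p=md+1$. An estimator that recovers the skeleton with probability at least $1/2$ on all models with $d_*=d$ and $\gamma\ge1/3$ requires $n\ge d\log m/(5\log(d+1))$.
\end{proposition}

\begin{proof}
Take a fixed path $h_0\to h_1\to\cdots\to h_m$, and give each of $h_1,\dots,h_m$ another $d-1$ parents, all of them leaves. Let all squared edge correlations be $1/(d+1)$. Then $\omega_k=\rho_{ik}^2$ and $b_{ik}\ge1/3$ on every edge, so $\gamma\ge1/3$. The leaves can be assigned in $M\ge(m!)^{d-1}$ ways, and $\log M\ge(md/4)\log m$. Each model has divergence $(m/2)\log(d+1)$ from $\mathcal N(0,I)$. Fano's inequality gives $n(m/2)\log(d+1)+\log2\ge\frac12\log M$, and the claim follows.
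\end{proof}

\section{Recovery in Polynomial Time}\label{sec:poly}

Algorithms~\ref{alg:list} and~\ref{alg:main} use exhaustive search. Part of their gain is available at the computational cost of the Chow--Liu algorithm. Let $t_k$ be the sum of $\rho_{ku}^2$ over the children $u$ of $k$, and put
\[
\gamma_1=\min_{i\to k:\ b_{ik}>0}\ \rho_{ik}^2\max\Big\{\max_{a\in\Pa(k)\setminus\{i\}}\rho_{ak}^2,\ \frac{b_{ik}^2}{b_{ik}+t_k}\Big\}\ \ge\ \rho_{\min}^4,
\]
with $\gamma_1=\infty$ if there is no v-structure.

\begin{algorithm}[ht]
\caption{Chow--Liu tree with pooled v-structure tests}\label{alg:fast}
\begin{algorithmic}[1]
\State From the first half, compute the maximum spanning tree for the weights $|\hat\rho_{ij}|$, and the weight vectors of the pairs $(k,\emptyset)$.
\State For each node $k$ and each neighbor $i$, let $W$ range over the other neighbors of $k$, taken singly and all together. Direct $i\to k$ if $\hat r(\{i\},W\mid k)^2>\lambda_2\eps$ for one of these sets, using the weights of $(k,\emptyset)$.
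\State Apply Meek's rule until no further edge is directed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} runs in time $O(np^2)$. If $\rho_{\max}<1-\delta$ and
\[
n\ge C_0\big(\delta^{-2}\rho_{\min}^{-2}+\gamma_1^{-1}\big)\log(p/\alpha),
\]
it returns $C_T$ with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
The algorithm computes $O(p^2)$ correlations and one spanning tree, which gives the running time. The bound (E2) holds with probability at least $1-\alpha/2$. The Chow--Liu tree equals the skeleton when $\max_{u,v}|\hat\rho_{uv}-\rho_{uv}|<\delta\rho_{\min}/2$ \cite[Section 3.2]{lou}, and this follows from (E2). So does $w_u/\rho_{uk}\in[1/2,2]$ for all neighbors $u$ of $k$.

Unless $i\to k$ belongs to a v-structure, $X_i$ is independent of the other neighbors given $X_k$, and all the corresponding $r$ vanish. If it does belong to one, then
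\[
\Cov(X_i,Y_W\mid X_k)=-\rho_{ik}\sum_{a\in W\cap\Pa(k)}w_a\rho_{ak},\qquad
\Var(Y_W\mid X_k)\le\sum_{u\in W}w_u^2 .
\]
Hence one of the tested sets has $r^2\ge\gamma_1/16$. By Lemma~\ref{lem:conc} with $t=10L$, all tests are correct with probability at least $1-\alpha/2$. Now apply (C1).
\end{proof}

In Remark~\ref{rem:examples}(i), if the out-degrees are at most $d$, then $t_k\le1/2$ and $\gamma_1\asymp1/d$. The sample size $O(d\log p)$ is then attained in polynomial time.

With many more children, finding the parents of a node resembles sparse PCA with a negative spike, which is believed to be computationally hard \cite{brennan}. We give evidence of this by adapting the low-degree calculations of \cite{bkw,dkwb}. Consider a star with center $p$ and all edge correlations $\rho=(2d)^{-1/2}$, where $2\le d\le p-1$. Let $P_S$ be the model in which the parents of the center are the nodes in $S$. Let $\mathbb E_0$ refer to $n$ observations from $P_\emptyset$. Let $\mathbb E_1$ refer to $n$ observations from $P_S$, where $S$ is a uniformly random set of $d$ leaves.

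\begin{proposition}\label{prop:lowdeg}
Let $q\ge1$ be an integer with $q(n+2q)\le d^2$. Every polynomial $f$ of degree at most $2q$ in the data satisfies
\[
(\mathbb E_1f-\mathbb E_0f)^2\le\big(e^{2d^2/(p-1)}-1\big)\Var_0(f).
\]
\end{proposition}

\begin{proof}
The variables $(X_u-\rho X_p)/\sqrt{1-\rho^2}$, $u<p$, are independent of $X_p$ and have covariance $I-\mu M_S$. Here $\mu=1/(2d-1)$, and $M_S$ is the adjacency matrix of the complete graph on $S$, so $\|\mu M_S\|<1/2$. Let $\Lambda_S$ be the likelihood ratio of the sample against $P_\emptyset$, and let $\Lambda_S^{(k)}$ be its Hermite component of degree $2k$. The odd components vanish.

The Ornstein--Uhlenbeck operator with correlation $\sqrt z$ multiplies $\Lambda_S^{(k)}$ by $z^k$, and it replaces $\mu$ by $z\mu$. A Gaussian integral therefore gives
\[
\sum_{k\ge0}z^k\,\mathbb E_0\big[\Lambda_S^{(k)}\Lambda_{S'}^{(k)}\big]
=\det(I-z\mu^2M_SM_{S'})^{-n/2}
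=\exp\Big(\frac n2\sum_{l\ge1}\frac{(z\mu^2)^l}{l}\operatorname{tr}\big[(M_SM_{S'})^l\big]\Big).
\]
The trace counts closed walks of length $2l$ inside $S\cap S'$. It lies in $[0,h^{2l}]$, where $h=|S\cap S'|$. The coefficients of the series are thus bounded by those of $(1-z\mu^2h^2)^{-n/2}$. For $k\le q$, the coefficient of $z^k$ is at most
\[
\frac{\big((n/2+q)\mu^2h^2\big)^k}{k!}\le\frac{h^{2k}}{(2q)^k\,k!}\le\frac{h^{2k}}{(2k)!}.
\]
Sum over $k\le q$ and average over independent $S,S'$. The projection of the mixture likelihood ratio onto degrees at most $2q$ then has squared norm at most $\mathbb Ee^h$. Comparing the hypergeometric law of $h$ with the binomial law \cite{hoeffding} gives $\mathbb Ee^h\le e^{2d^2/(p-1)}$. Subtract the constant component and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}
For $|S|=d$ these stars have $\gamma\asymp1/d$. By Theorem~\ref{thm:main}, $O(d\log p)$ observations suffice to tell them from $P_\emptyset$, whose CPDAG has no arrow. If $p\gg d^2$, polynomials of degree $2q\ll d$ need order $d^2/q$ observations to separate the two in mean and variance. This suggests that the rate $\rho_{\min}^{-4}$ in \eqref{eq:old} is a computational barrier on these models. It is not a proof of hardness for all efficient algorithms.
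\end{remark}

\section{Discussions}\label{sec:disc}

The difficulty of honest CPDAG recovery for a Gaussian polytree is governed by three local modifications of the graph. When the noise variances are bounded below, an arrow $i\to k$ is protected by the quantity $\rho_{ik}^2(s_i^\circ+s_k^\circ-\rho_{ik}^2)$. This counts all the other parents at both ends of the edge, and it can be much larger than $\rho_{\min}^4$.

Three questions remain. First, when $d_*\gamma$ is unbounded, the term $d_*\log p$ dominates \eqref{eq:new}. Proposition~\ref{prop:degree} shows that this term is needed up to logarithmic factors, but we do not have a matching bound for each model in that regime. Second, Theorem~\ref{thm:fast} and Proposition~\ref{prop:lowdeg} do not determine the best polynomial-time sample size for each model. Third, our constants are not optimized, so practical use would require calibrated thresholds.

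\end{document}
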